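# STABILITY OF STOCHASTIC APPROXIMATION WITH TOEPLITZ-AVERAGED GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Farden proposed in 1975 that the sample correlation matrix in a stochastic gradient algorithm be averaged along its diagonals. The constant gain at which the resulting algorithm loses mean-square stability is studied here, for circular complex Gaussian data from $p$ sensors.

For independent, spatially white snapshots of unit variance, the limit without averaging is $2/(1+p)$. With averaging on a uniform line array, it exceeds $2/(1+\pi)$ for every $p$ and tends to that value. For such data, no other placement of the sensors, and no other unbiased single-snapshot estimate of the correlation matrix, does better.

Temporal correlation, however weak, destroys this dimension-free limit. For a homogeneous field with continuous cross-spectra, a positive spatial spectrum, and nonzero but exponentially decaying temporal correlation, the limit is asymptotic to $c^\star/\ln p$, with $c^\star$ given explicitly. With any larger constant and large $p$, even the mean weight vector is unstable. On a tapped delay line with white unit-variance input, the limit is at most $e/p$.

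## I. INTRODUCTION

### A. Motivation: Toeplitz Averaging

Farden's report [1] has two subjects: stochastic approximation with correlated data, and the Toeplitz structure of data correlation matrices. They meet only at the end of his Chapter V. There the matrix $X_kX_k^*$ in Griffiths' algorithm [2] is replaced by its average along diagonals, in the hope of faster convergence. The proposal is made for a tapped delay line, its extension to arrays is pointed out, and its analysis is left open.

Averaging reduces the fluctuations of the estimate, which should permit a larger gain. However, the averaged matrix need not be nonnegative definite, and its corner entries are not averaged at all. It is therefore natural to ask how large a gain the algorithm tolerates, and whether the answer survives correlation in the data.

### B. Purpose

The aims here are to (i) find the exact stability limit for independent white snapshots, (ii) show that it is optimal over array geometries and unbiased estimates, and (iii) find the asymptotic limit for correlated snapshots without an independence assumption.

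### C. Contents and Organization

Chapter II defines the algorithm and reviews earlier work. Chapter III treats independent snapshots. Chapter IV treats correlated snapshots and the delay line. Chapter V gives a summary and lists open problems.

## II. THE ALGORITHM AND EXISTING RESULTS

### A. The Averaged Algorithm

Let $\{X_k\}$ be a stationary, zero-mean, circular Gaussian sequence in $\mathbb C^p$. Write $R_u=E\{X_{k+u}X_k^*\}$ and $R=R_0$, where $*$ denotes conjugate transpose. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Except in Theorem 2 and the remark following it, each $R_u$ is Toeplitz.

Let $\mathcal T(A)$ be obtained from $A$ by replacing every entry by the mean of its diagonal. For a known vector $P$, the algorithm is

$$W_{k+1}=W_k+\mu(P-F_kW_k),\qquad F_k=\mathcal T(X_kX_k^*).\tag{2.1}$$

This is the complex, constant-gain form of (5.79) and (5.80) of [1]. With $Q_n=(I-\mu F_n)\cdots(I-\mu F_1)$, define

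$$r(\mu)=\limsup_{n\to\infty}\big(E\|Q_n\|_F^2\big)^{1/n},\qquad r_1(\mu)=\limsup_{n\to\infty}\|EQ_n\|^{1/n},$$

and define the *stability limit*

$$\mu^\star=\inf\{\mu>0:\ r(\mu)\ge1\}.\tag{2.2}$$

If $r<1$, iteration of (2.1) and stationarity show that $E|W_n|^2$ is bounded. The initial condition is then forgotten exponentially fast, in mean square and almost surely. If $r>1$, then $E|W_n|^2$ is unbounded for some $W_1$. If $r_1>1$, the same is true of $|EW_n|$.

### B. Existing Results

For $F_k=X_kX_k^*$ and independent snapshots with $R=I$, it is classical that

$$r(\mu)=(1-\mu)^2+p\mu^2,\qquad \mu^\star=2/(1+p);\tag{2.3}$$

see Horowitz and Senne [3]. The closest earlier work on diagonal averaging is the "structured gradient algorithm" of Godara and Gray [4], [5] for constrained beamforming. For off-line estimation, Eldar *et al.* [6] show that order $\ln^2p$ independent averaged snapshots give a fixed relative error in operator norm.

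For correlated data, Guo, Ljung and Wang [7] and Durmus *et al.* [8] prove moment stability at sufficiently small gains. Kouritzin and Sadeghi [9] obtain almost sure rates for decreasing gains and nonnegative definite $F_k$. Li and Wu [10] show that temporal persistence can destroy all stationary moments through rare runs of large data.

### C. Critique

The general theorems fix the dimension and do not locate the stability limit. An estimate of $\|E(I-\mu F_k)^2\|$ guarantees stability only for gains of order $1/\ln p$, even for independent white data. No earlier determination of $\mu^\star$ for (2.1) appears to be available. It will be seen that the logarithm is spurious for independent snapshots and genuine for correlated ones.

## III. NEW RESULTS FOR INDEPENDENT SNAPSHOTS

### A. The Uniform Line Array

Let $\nu(\delta)=p-|\delta|$. Define the $p\times p$ matrix $K$ and its norm by

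$$K_{ij}=\frac1{\nu(i-j)},\qquad \kappa_p=\|K\|.\tag{3.1}$$

**THEOREM 1.** *Suppose that the snapshots are independent.*

*(a) If $R=I$, then*

$$r(\mu)=(1-\mu)^2+\kappa_p\mu^2,\qquad \mu^\star=\frac2{1+\kappa_p}.$$

*Moreover, $\mu^\star>2/(1+\pi)$ for every $p$, and $\mu^\star\to2/(1+\pi)$ as $p\to\infty$.*

*(b) If the eigenvalues of $R$ lie in $[\lambda_-,\lambda_+]$, with $\lambda_->0$, then $\mu^\star\ge2\lambda_-/(\lambda_-^2+\pi\lambda_+^2)$.*

In case (a), the best gain gives $r=\kappa_p/(1+\kappa_p)<0.76$ for every $p$. Without averaging, the best value is $p/(1+p)$. Two lemmas are needed.

**LEMMA 1.** *$\kappa_p<\pi$, and $\kappa_p\to\pi$.*

PROOF. The entries of $K$ in rows $i$ and columns $p+1-j$, for $i,j\le p/2$, are $1/(i+j-1)$. The norms of these sections of the Hilbert matrix tend to $\pi$ [11]. Hence $\liminf\kappa_p\ge\pi$.

Let $\mathcal K$ be the integral operator on $L^2(0,1)$ with kernel $1/(1-|s-t|)$, and let $I_i=((i-1)/p,i/p)$. By strict convexity of $1/(1-|u|)$,

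$$K_{ij}<p\int_{I_i}\int_{I_j}\frac{ds\,dt}{1-|s-t|}.$$

The right side is the matrix of a compression of $\mathcal K$. Since all entries are positive, $\kappa_p<\|\mathcal K\|$.

Put $\phi(t)=(t(1-t))^{-1/2}$. For $0<s\le1/2$,

$$\mathcal K\phi(s)=\int_0^1\frac{\phi(t)\,dt}{1+s-t}+\int_0^s\frac{2(s-t)\phi(t)\,dt}{1-(s-t)^2}
\le\frac{\pi}{\sqrt{s(1+s)}}+\frac{8s^{3/2}}{3(1-s^2)\sqrt{1-s}}.$$

On this interval $\sqrt{(1-s)/(1+s)}\le e^{-s}\le1-3s/4$. Therefore

$$\frac{\mathcal K\phi(s)}{\phi(s)}\le\pi\sqrt{\frac{1-s}{1+s}}+\frac{8s^2}{3(1-s^2)}\le\pi-\frac{3\pi s}4+\frac{16s}9\le\pi .$$

The case $s>1/2$ follows by symmetry. Schur's test gives $\|\mathcal K\|\le\pi$. Q.E.D.

Let $\ell_i=\sum_jK_{ij}$ and $\Lambda=\operatorname{diag}(\ell_i)$. Since

$$\ell_i-\ell_{i+1}=\frac1i-\frac1{p-i},\tag{3.2}$$

the largest row sum is

$$L=\ell_1=1+\tfrac12+\cdots+\tfrac1p\sim\ln p .$$

Let $Z_\delta$ have ones at the positions $i-j=\delta$ and zeros elsewhere. For $\alpha=(l,m)$, put $M_\alpha=Z_{l-m}/\nu(l-m)$, so that $M_{lm}^*=M_{ml}$. Then

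$$D_k:=F_k-R=\sum_\alpha\zeta_{k,\alpha}M_\alpha,\qquad \zeta_{k,\alpha}=(X_kX_k^*-R)_\alpha .$$

For a matrix $\Omega$ indexed by pairs $\alpha,\alpha'$, define

$$\Phi_\Omega(\Sigma)=\sum_{\alpha,\alpha'}\Omega_{\alpha\alpha'}M_\alpha\Sigma M_{\alpha'}^*,\qquad \Phi=\Phi_I .$$

The Gaussian fourth-moment formula gives

$$E\{D_u\Sigma D_0\}=\Phi_{R_u\otimes\bar R_u}(\Sigma).\tag{3.3}$$

Also, $\Phi(\Sigma)=\sum_\delta\nu(\delta)^{-1}Z_\delta\Sigma Z_\delta^*$, that is,

$$\Phi(\Sigma)_{i,i+h}=\sum_jK_{ij}\Sigma_{j,j+h}.\tag{3.4}$$

In particular, $\sum M_\alpha M_\alpha^*=\sum M_\alpha^*M_\alpha=\Lambda$.

**LEMMA 2.** *(a) $\|\Phi_\Omega(I)\|\le L\|\Omega\|$.*

*(b) $\|\Phi_\Omega(\Sigma)\|_F\le\pi\|\Omega\|\,\|\Sigma\|_F$.*

*(c) The block matrices with $(l,m)$ blocks $M_{lm}$ and $M_{ml}$, respectively, have norm at most $\pi$.*

PROOF. The block row $(M_\alpha)$ has squared norm $\|\Lambda\|=L$, which gives (a).

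By (3.4), $\Phi$ acts on each diagonal as a principal submatrix of $K$. This proves (b) for $\Omega=I$. The general case follows by Haagerup's Cauchy-Schwarz argument (see [12]). Using the singular value decomposition, write $\Sigma=UV^*$ with $\|UU^*\|_F=\|VV^*\|_F=\|\Sigma\|_F$. Factor a second matrix $\Sigma_1=U_1V_1^*$ in the same way. Then

$$\begin{aligned}
|\operatorname{tr}\Sigma_1^*\Phi_\Omega(\Sigma)|
&=\Big|\sum\Omega_{\alpha\alpha'}\operatorname{tr}(U_1^*M_\alpha U)(V_1^*M_{\alpha'}V)^*\Big|\\
&\le\|\Omega\|\,[\operatorname{tr}U_1U_1^*\Phi(UU^*)]^{1/2}\,[\operatorname{tr}V_1V_1^*\Phi(VV^*)]^{1/2}\\
&\le\pi\|\Omega\|\,\|\Sigma\|_F\|\Sigma_1\|_F .
\end{aligned}$$

For (c), the first block matrix has entry $K_{ij}$ at position $((l,i),(m,j))$ if $i-l=j-m$, and zero otherwise. It is thus a direct sum of principal submatrices of $K$. The same holds for the second, with the condition $i+l=j+m$. Q.E.D.

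PROOF OF THEOREM 1. Let $\Sigma_n=E\{Q_nQ_n^*\}$. By independence and (3.3),

$$\Sigma_{n+1}=(I-\mu R)\Sigma_n(I-\mu R)+\mu^2\Phi_{R\otimes\bar R}(\Sigma_n).$$

If $R=I$, then $\Sigma_n$ is diagonal by (3.4). With $\mathbf 1$ the vector of ones,

$$E\|Q_n\|_F^2=\mathbf 1^T\big((1-\mu)^2I+\mu^2K\big)^n\mathbf 1 .\tag{3.5}$$

Perron's theorem and Lemma 1 give (a).

For (b), a gain below the stated bound is less than $1/\lambda_+$. Lemma 2(b) then gives $r(\mu)\le(1-\mu\lambda_-)^2+\pi\mu^2\lambda_+^2<1$. Q.E.D.

The row sums of $K$ govern the decreasing gain used in [1].

**COROLLARY.** *For independent snapshots with $R=I$, replace $\mu$ in (2.1) by $1/k$. Then*

$$kE|W_k-P|^2\to P^*\Lambda P\le L|P|^2 .$$

*Without averaging, the limit is $p|P|^2$.*

PROOF. Put $V_k=W_k-P$ and $v_k=E|V_k|^2$. Then $kV_{k+1}=(k-1)V_k-D_kW_k$, and $ED_k^2=\Lambda$. Thus $v_{k+1}\le v_k+2Lk^{-2}(v_k+|P|^2)$, so $v_k$ is bounded. Furthermore,

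$$k^2v_{k+1}=\sum_{j\le k}E\{W_j^*\Lambda W_j\}.$$

This gives first $v_k\to0$ and then the limit. Without averaging, $\Lambda$ is replaced by $pI$. Q.E.D.

### B. Other Arrays and Other Estimates

Place the sensors at distinct points $\xi_1,\dots,\xi_p\in\mathbb R^d$. Let $\mathcal S$ be the real space of Hermitian matrices whose $(i,j)$ entry depends only on $\xi_i-\xi_j$. The correlation matrix of every homogeneous field lies in $\mathcal S$.

**THEOREM 2.** *Let $f$ be a measurable map from $\mathbb C^p$ to $p\times p$ matrices. Suppose that $Ef(X)=R$ whenever $X$ is zero-mean circular Gaussian with correlation matrix $R\in\mathcal S$ near $I$, and that $E\|f(X)\|^2<\infty$ when $R=I$. Use $F_k=f(X_k)$ in (2.1), with independent snapshots and $R=I$. Then, for every $\mu>0$,*

$$r(\mu)\ge(1-\mu)^2+\kappa_p\mu^2 .$$

*In particular, $\mu^\star\le2/(1+\kappa_p)$.*

PROOF. For each displacement $\delta$, let $\tilde Z_\delta$ indicate the pairs with $\xi_i-\xi_j=\delta$, and let $\tilde\nu(\delta)$ count them. The averaged estimate for this array is

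$$F^\circ=I+\sum_\delta e_\delta\tilde Z_\delta,\qquad e_\delta=\tilde\nu(\delta)^{-1}\operatorname{tr}\tilde Z_\delta^*(XX^*-I).$$

It is unbiased on $\mathcal S$. When $R=I$, the $e_\delta$ are orthogonal, with variances $1/\tilde\nu(\delta)$.

The next step is the Cramér-Rao argument. The difference $U=f(X)-F^\circ$ has mean zero at $R=I+tA$, for $A\in\mathcal S$ and small $t$. The likelihood ratio with respect to $R=I$ is differentiable in $L^2$ at $t=0$, with derivative $\operatorname{tr}A(XX^*-I)$. Hence $U$ is orthogonal to this variable. Each $\tilde Z_\delta$ is a complex linear combination of members of $\mathcal S$, so $U$ is orthogonal to every $e_\delta$. For $\Sigma\succeq0$, it follows that

$$E\{(I-\mu f(X))\Sigma(I-\mu f(X))^*\}\succeq(1-\mu)^2\Sigma+\mu^2\sum_\delta\tilde\nu(\delta)^{-1}\tilde Z_\delta\Sigma\tilde Z_\delta^* .$$

Both sides preserve the matrix order. By induction, $E\|Q_n\|_F^2$ is at least the right side of (3.5) with $K$ replaced by $\tilde K_{ij}=1/\tilde\nu(\xi_i-\xi_j)$.

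Number the sensors in lexicographic order, and fix $i\le j$. Consider the pairs $(l,m)$ with $\xi_m-\xi_l=\xi_j-\xi_i$. Either index determines the other, and $l>i$ implies $m>j$. There are thus at most $i+(p-j)$ such pairs. Therefore $\tilde K_{ij}\ge K_{ij}$, and (3.5) completes the proof. Q.E.D.

For $f=F^\circ$, the argument gives the exact limit $2/(1+\|\tilde K\|)$ on any array. On a rectangular planar grid, $\tilde K$ is a Kronecker product of two matrices (3.1). The limit then tends to $2/(1+\pi^2)$ as both sides of the grid grow.

## IV. NEW RESULTS FOR CORRELATED SNAPSHOTS

### A. The Logarithmic Stability Limit

Let $x(k,l)$ be a homogeneous, zero-mean, circular Gaussian field on $\mathbb Z^2$, and let $X_k=(x(k,1),\dots,x(k,p))^T$. For a function $f$ on the circle, define

$$T(f)_{jl}=\frac1{2\pi}\int_0^{2\pi}f(\theta)e^{-i(j-l)\theta}\,d\theta,\qquad 1\le j,l\le p .$$

Suppose that $R_u=T(s_u)$, where the cross-spectra $s_u$ do not depend on $p$. Define

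$$\tau(\theta)=\sum_{u\ge1}|s_u(\theta)|^2,\qquad \psi(c)=\max_\theta\,[c\,\tau(\theta)-s_0(\theta)].\tag{4.1}$$

**THEOREM 3.** *Assume that*

*A1) each $s_u$ is continuous, and $\min s_0>0$;*

*A2) $\max|s_u|\le C_0\rho^u$ for all $u\ge0$, with $\rho<1$.*

*Then the following hold as $p\to\infty$.*

*(a) For $\mu=c/L$, uniformly over $c$ in any interval $(0,c_1]$,*

$$r_1(\mu)=1+\mu(\psi(c)+o(1)),\qquad r(\mu)=1+2\mu(\psi(c)+o(1)).$$

*(b) If $\tau\not\equiv0$, then*

$$\mu^\star\ln p\ \to\ c^\star=\min_\theta\frac{s_0(\theta)}{\tau(\theta)}.\tag{4.2}$$

*For fixed $c>c^\star$ and large $p$, $r_1(c/L)>1$.*

*(c) For fixed $c,t>0$, $\mu=c/L$ and $n=\lfloor t/\mu\rfloor$, there are deterministic unit vectors $v_p$ such that $v_p^*Q_nv_p\to e^{t\psi(c)}$ in mean square.*

The condition $\tau\not\equiv0$ says only that the field is not independent in time. Part (c) shows that, over the horizon $t/\mu$, the growth for $c>c^\star$ occurs with probability tending to one. It is not caused by rare events.

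The proof identifies the effective drift

$$H=\mu B-R,\qquad B=\sum_{u\ge1}E\{D_uD_0\}.\tag{4.3}$$

In fixed dimension, this is the familiar second-order term of the cumulant expansion [13]. The difficulty is to control the remainder uniformly in $p$, when $\mu B$ is as large as $R$. Below, $C$ and the $O(\cdot)$ terms are independent of $p$ and $\mu$, and

$$\varepsilon=\mu\sqrt L\le c_1L^{-1/2}.$$

**LEMMA 3.** *The matrices $EQ_n$, $E\{Q_n\otimes\bar Q_n\}$ and $B$ are Hermitian.*

PROOF. The field $\overline{x(-k,p+1-l)}$ has the same covariance, and hence the same law, as $x(k,l)$. Its outer product at time $k$ is the reflection of $X_{-k}X_{-k}^*$ in the cross diagonal. This reflection permutes the entries of each diagonal, so it does not change the average. Thus $\{F_k\}$ and $\{F_{-k}\}$ have the same law. By stationarity, $Q_n^*$ has the law of $Q_n$, and $D_0D_u$ has the law of $D_uD_0$. Q.E.D.

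The next lemma expresses the moments through powers of fixed operators. It uses the standard Fock space calculus [14], with row and column estimates of the kind used for noncommutative Khintchine inequalities [12].

Fix $\beta\in(\rho,1)$. Let $Y_k=(X_k,\bar X_k)\in\mathbb C^{2p}$ and $\Xi_u=E\{Y_{k+u}Y_k^T\}$. Then $\|\Xi_u\|=\|R_u\|$, so A2 gives

$$g^2:=\sum_{u\ge0}\beta^{-2u}\|\Xi_u\|^2\le C .$$

Consider polynomials in variables $z_{u,a}$, with $u\ge0$ and $1\le a\le2p$. Make the monomials orthogonal, with squared norm equal to the product of the factorials of the exponents. Let $\mathcal F$ be the completion, and let $\Pi$ be the projection onto constants. Define the following operators:

- $b_a$ is multiplication by $z_{0,a}$;
- $d_a=\sum_{u,a'}\beta^{-u}(\Xi_u)_{aa'}\,\partial/\partial z_{u,a'}$;
- $\Gamma$ is the substitution $z_{u,a}\mapsto\beta z_{u+1,a}$.

On homogeneous polynomials of degree $q$, $\Gamma$ multiplies the norm by $\beta^q$. Put

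$$\hat\zeta_{lm}=b_lb_{p+m}+b_ld_{p+m}+b_{p+m}d_l+d_ld_{p+m},\qquad \hat D=\sum_\alpha M_\alpha\otimes\hat\zeta_\alpha .\tag{4.4}$$

On $\mathbb C^p\otimes\mathbb C^p\otimes\mathcal F$, put

$$\hat D'=\sum M_{lm}\otimes I\otimes\hat\zeta_{lm},\qquad \hat D''=\sum I\otimes M_{ml}\otimes\hat\zeta_{lm}.$$

Finally, define

$$\mathcal A=(I-\mu R-\mu\hat D)\Gamma,\qquad
\mathcal A'=(I-\mu R\otimes I-\mu\hat D')(I-\mu I\otimes\bar R-\mu\hat D'')\Gamma .$$

**LEMMA 4.** *$\Pi\mathcal A^n\Pi=EQ_n$ and $\Pi(\mathcal A')^n\Pi=E\{Q_n\otimes\bar Q_n\}$. Moreover,*

$$\|\hat D\Gamma\|,\ \|\hat D'\Gamma\|,\ \|\hat D''\Gamma\|\le C\sqrt L,\qquad \|\hat D'\hat D''\Gamma\|\le CL .\tag{4.5}$$

PROOF. For $k_1\ge\dots\ge k_N$,

$$E\{\zeta_{k_1,\alpha_1}\cdots\zeta_{k_N,\alpha_N}\}
=\langle1,\hat\zeta_{\alpha_1}\Gamma^{k_1-k_2}\hat\zeta_{\alpha_2}\cdots\Gamma^{k_{N-1}-k_N}\hat\zeta_{\alpha_N}1\rangle .\tag{4.6}$$

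Indeed, by Wick's formula the left side is a sum over pairings of the $2N$ Gaussian factors, with no pair inside a single $\zeta$. On the right, a constant term arises when every variable introduced by a $b$ is removed by a $d$ in a factor to its left. After $u$ time steps, the variable introduced by $b_{a'}$ has become $\beta^uz_{u,a'}$, and $d_a$ replaces it by $(\Xi_u)_{aa'}$. Each pairing therefore occurs once, with the correct weight.

Expand the matrix products, using $\bar D_k=\sum\zeta_{k,lm}M_{ml}$. Then (4.6) gives both moment identities.

For the bounds, let $f$ be homogeneous of degree $q$, with vector coefficients. Differentiation is adjoint to multiplication, so Euler's identity gives $\sum\|\partial f/\partial z_{u,a}\|^2=q\|f\|^2$. Consequently, on degree $q$:

- the column $f\mapsto(d_af)_a$ has norm at most $g\sqrt q$;
- the row $(f_a)\mapsto\sum b_af_a$ has norm at most $\sqrt{q+1}$.

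The first term of $\hat D$ is the column $(M_\alpha)$, of norm $\sqrt L$, followed by two $b$ rows. The last term is two $d$ columns followed by the row $(M_\alpha)$, also of norm $\sqrt L$. Each middle term is a $d$ column, followed by a block matrix from Lemma 2(c), followed by a $b$ row.

Each term thus has norm at most $C\sqrt L(q+1)$ on degree $q$, and it shifts the degree by a fixed amount $0$ or $\pm2$. The same applies to $\hat D'$ and $\hat D''$. Since different degrees are orthogonal and $(q+3)^2\beta^q$ is bounded, (4.5) follows. Q.E.D.

The following Schur complement reduction has constants independent of dimension. Its Hermitian hypothesis supplies the lower bound on the growth rate.

**LEMMA 5.** *Let $\mathcal M=(\mathcal M_{ij})_{i,j=0,1}$ act on $\mathcal H_0\oplus\mathcal H_1$, with $\mathcal H_0$ finite-dimensional. Suppose that*

$$\|\mathcal M_{00}-I\|,\ \|\mathcal M_{01}\|,\ \|\mathcal M_{10}\|\le\eta,\qquad \|\mathcal M_{11}\|\le\beta_1<1,$$

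*and that every $m_n=(\mathcal M^n)_{00}$ is Hermitian. Put $G=\mathcal M_{00}+\mathcal M_{01}(I-\mathcal M_{11})^{-1}\mathcal M_{10}$. Then $G$ is Hermitian. For small $\eta$, with constants depending only on $\beta_1$,*

$$\limsup_n\|m_n\|^{1/n}=\lambda_{\max}(G)+O(\eta^3),\tag{4.7}$$

$$\|m_n-G^n\|\le C(n\eta^3+\eta^2)\max(1,\|G\|)^n\max_{k<n}\|m_k\| .\tag{4.8}$$

PROOF. Let $G(z)=\mathcal M_{00}+\mathcal M_{01}(z-\mathcal M_{11})^{-1}\mathcal M_{10}$. For large $|z|$,

$$\sum_{n\ge0}m_nz^{-n-1}=(z-G(z))^{-1}.\tag{4.9}$$

Hence $G(z)$ is Hermitian for large real $z$, and by analyticity for all real $z>\beta_1$.

For $|z|\ge(1+\beta_1)/2$,

$$\|G(z)-I\|\le C\eta,\qquad\|G(z)-G\|\le C\eta^2|z-1| .$$

If $z-G(z)$ is singular in this region, the first bound gives $|z-1|\le C\eta$. The second then places $z$ within $C\eta^3$ of an eigenvalue of $G$. These eigenvalues are within $C\eta$ of $1$. So (4.9) continues analytically to $|z|>\lambda_{\max}(G)+C\eta^3$, which is the upper bound in (4.7).

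The same estimates show that the continuous real function $z-\lambda_{\max}(G(z))$ changes sign within $C\eta^3$ of $\lambda_{\max}(G)$. At its zero, $z-G(z)$ is singular, so this point cannot lie outside the circle of convergence of (4.9). This is the lower bound.

For (4.8), let $\bar m=\max_{k<n}\|m_k\|$ and use

$$m_{k+1}=\mathcal M_{00}m_k+\sum_{j<k}\mathcal M_{01}\mathcal M_{11}^j\mathcal M_{10}\,m_{k-1-j}.$$

For $k<n$, this gives $\|m_{k+1}-m_k\|\le C\eta\bar m$. Replacing $m_{k-1-j}$ by $m_k$ and completing the series then gives

$$\|m_{k+1}-Gm_k\|\le C(\eta^3+\eta^2\beta_1^k)\bar m .$$

Now sum the identity $m_n-G^n=\sum_{k<n}G^{n-1-k}(m_{k+1}-Gm_k)$ in norm. Q.E.D.

**LEMMA 6.** *For $\mu=c/L$, $\|H\|\le C$ and $\lambda_{\max}(H)\to\psi(c)$, uniformly for $0<c\le c_1$.*

PROOF. Define $\mathcal B(f,f_1)=\Phi_{T(f)\otimes\overline{T(f_1)}}(I)$. By (3.3), $B=\sum_{u\ge1}\mathcal B(s_u,s_u)$. By Lemma 2(a),

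$$\|\mathcal B(f,f_1)\|\le L\|f\|_\infty\|f_1\|_\infty .\tag{4.10}$$

Thus $\|B\|\le CL$ and $\|H\|\le C$. The main step is to show that, for continuous $f$ and $f_1$,

$$\|\mathcal B(f,f_1)-\Lambda^{1/2}T(f\bar f_1)\Lambda^{1/2}\|=o(L).\tag{4.11}$$

Both matrices obey the bound (4.10). By sesquilinearity and uniform approximation, it suffices to take $f=e^{ia\theta}$ and $f_1=e^{ia'\theta}$. Put $h=a-a'$. Then $T(f\bar f_1)=Z_h$, and

$$\mathcal B(f,f_1)=\sum_\delta\frac{N(\delta)}{\nu(\delta)\nu(\delta-h)}Z_\delta Z_{\delta-h}^* .$$

Here $N(\delta)$ counts the pairs with $l-m=\delta$ for which $l,m,l-a,m-a'$ all lie in $\{1,\dots,p\}$. It differs from each of $\nu(\delta)$ and $\nu(\delta-h)$ by at most $|a|+|a'|$.

This matrix is supported on one diagonal, and its $(i,i-h)$ entry is

$$\sum_{j=1}^p\frac{N(i-j)}{\nu(i-j)\nu(i-h-j)}.$$

Since $\sum_\delta\nu(\delta)^{-2}\le\pi^2/3$, the Cauchy-Schwarz inequality shows that this entry is within $(|a|+|a'|)\pi^2/3$ of both $\ell_i$ and $\ell_{i-h}$. It is then equally close to their geometric mean. This proves (4.11).

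Put $\Delta=(\Lambda/L)^{1/2}$ and $\Delta_1=(I-\Lambda/L)^{1/2}$. Summing (4.11) over $u$, by dominated convergence,

$$H=c\,\Delta T(\tau)\Delta-T(s_0)+o(1).\tag{4.12}$$

By (3.2), adjacent diagonal entries of $\Delta$, and of $\Delta_1$, differ by at most $L^{-1/2}$. Their commutators with any fixed $Z_h$ therefore tend to zero in norm, and so do their commutators with $T(s_0)$. Hence

$$H=\Delta T(c\tau-s_0)\Delta-\Delta_1T(s_0)\Delta_1+o(1).$$

Both $c\tau-s_0$ and $-s_0$ are at most $\psi(c)$, and $\Delta^2+\Delta_1^2=I$. Thus $\lambda_{\max}(H)\le\psi(c)+o(1)$.

Conversely, for fixed $m$, the first $m$ diagonal entries of $\Delta$ tend to one. By (4.12), the leading $m\times m$ block of $H$ tends to the Toeplitz matrix of order $m$ with symbol $c\tau-s_0$. Its largest eigenvalue tends to $\psi(c)$ as $m\to\infty$ [15].

Finally, $\lambda_{\max}(H)$ is Lipschitz in $c$, uniformly in $p$. The convergence is therefore uniform. Q.E.D.

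PROOF OF THEOREM 3. Split each space into constants and their orthogonal complement. By (4.5), both $\mathcal A$ and $\mathcal A'$ are within $C\varepsilon$ of $\Gamma$. By Lemmas 3 and 4, Lemma 5 applies to both for large $p$, with $\eta=C\varepsilon$ and $\beta_1=(1+\beta)/2$.

Write $\mathcal D=\hat D$ in the first case and $\mathcal D=\hat D'+\hat D''$ in the second. In either case,

$$\mathcal M_{01}=-\mu\Pi\mathcal D\Gamma+O(\varepsilon^2),\qquad
\mathcal M_{10}=-\mu\mathcal D\Pi+O(\varepsilon^2),\qquad
\mathcal M_{11}=\Gamma|_{\mathcal H_1}+O(\varepsilon).$$

The matrix of Lemma 5 is consequently

$$m_1+\mu^2\sum_{u\ge1}\Pi\mathcal D\Gamma^u\mathcal D\Pi+O(\varepsilon^3).$$

Evaluating the sum by (4.6) gives, in the two cases,

$$G=I+\mu H+O(\varepsilon^3),$$

$$G'=I+\mu(H\otimes I+I\otimes\bar H)+\mu^2R\otimes\bar R+\mu^2\sum_{u\in\mathbb Z}E\{D_u\otimes\bar D_0\}+O(\varepsilon^3).$$

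By (3.3) and Lemma 2(b), $\|E\{D_u\otimes\bar D_0\}\|\le\pi\|R_u\|^2$. The two terms with factor $\mu^2$ are thus $O(\mu^2)$, with no logarithm. Also $\varepsilon^3/\mu\le c_1^2L^{-1/2}$. Therefore, uniformly in $c$,

$$G=I+\mu H+o(\mu),\qquad G'=I+\mu(H\otimes I+I\otimes\bar H)+o(\mu).\tag{4.13}$$

The inequalities

$$\|E\{Q_n\otimes\bar Q_n\}\|\le E\|Q_n\|_F^2\le p\,\|E\{Q_n\otimes\bar Q_n\}\|$$

show that $r(\mu)$ is the growth rate of $E\{Q_n\otimes\bar Q_n\}$. Part (a) now follows from (4.7), (4.13) and Lemma 6.

The function $\psi$ is nondecreasing, negative for $c<c^\star$, and positive for $c>c^\star$. Since (a) is uniform down to $c=0$, it gives (b).

For (c), when $n\le t/\mu$, the factor $\max(1,\|G\|)^n$ is bounded and $n\varepsilon^3+\varepsilon^2\to0$. The same holds for $G'$. Taking the maximum over such $n$ in (4.8) shows first that the $m_n$ are bounded, and then that the left side tends to zero. Thus, for $n=\lfloor t/\mu\rfloor$,

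$$EQ_n=e^{tH}+o(1),\qquad E\{Q_n\otimes\bar Q_n\}=e^{tH}\otimes\overline{e^{tH}}+o(1).$$

Let $v_p$ be a unit eigenvector for $\lambda_{\max}(H)$. Then $v_p^*Q_nv_p$ has mean tending to $e^{t\psi(c)}$ and variance tending to zero. Q.E.D.

### B. Application of Theorem 3

**EXAMPLE.** Let $s_u=\gamma(u)s_0$, where $s_0$ is continuous and positive. Let $\gamma$ be the correlation sequence of a nonwhite $M$-dependent or stable ARMA process, two of the classes treated in [1]. Then A1 and A2 hold, and

$$\mu^\star\sim\frac{1}{(\max s_0)\,\big(\sum_{u\ge1}|\gamma(u)|^2\big)\ln p}.$$

For $s_0=1$ and $\gamma(u)=\rho^{|u|}$, this becomes $(1-\rho^2)/(\rho^2\ln p)$. It tends to zero for every fixed $0<\rho<1$, whereas the limit at $\rho=0$ stays above $2/(1+\pi)$.

### C. A Simple Result for the Tapped Delay Line

On a delay line, the correlation extends over $p$ samples and A2 fails. Averaging then leaves the $1/p$ barrier in place.

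**THEOREM 4.** *Let $X_k=(x_k,\dots,x_{k-p+1})^T$, where the $x_k$ are independent circular Gaussian variables of unit variance. Then $r(\mu)\ge(\mu p/e)^2$, and hence $\mu^\star\le e/p$.*

PROOF. The matrix $Q_n$ involves $N=n+p-1$ samples. Write $x_k=y+x_k'$, where $y$ is their mean. Then $y$ is independent of the $x_k'$, and $N|y|^2$ is a unit exponential variable.

Fix the $x_k'$ and average $Q_n$ over the phase of $y$. This cannot increase the mean square. The result is a polynomial of degree $n$ in $|y|^2$. Its leading coefficient is $(-\mu\mathbf 1\mathbf 1^T)^n$, which has Frobenius norm $(\mu p)^n$.

Among monic polynomials of degree $n$ in a unit exponential variable, the Laguerre polynomial has the least root mean square, namely $n!$. Hence

$$E\|Q_n\|_F^2\ge\big((\mu p)^n\,n!\,N^{-n}\big)^2 .$$

Stirling's formula completes the proof. Q.E.D.

### D. Discussion

Both array limits come from the matrix $K$. A sensor at one end is coupled to the far end through lags observed by few pairs. With independent snapshots, only error power is passed back and forth, and its growth is governed by the norm $\kappa_p<\pi$. With correlated snapshots, an error sent across the array returns in phase. This produces the drift $\mu B$, which is governed by the largest row sum $L\sim\ln p$.

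The customary independence assumption therefore overestimates the stability limit by an unbounded factor under the hypotheses of Theorem 3(b). The factor grows slowly, and (4.2) is not claimed to be numerically accurate for small arrays.

## V. CONCLUSION

### A. Summary of New Results

For spatially white, unit-variance, circular Gaussian data, the stability limit of the averaged algorithm is as follows.

| Data | Stability limit |
|---|---|
| Line array, independent snapshots | $2/(1+\kappa_p)\to2/(1+\pi)$ |
| Line array, nonzero temporal correlation satisfying A1 and A2 | $\sim c^\star/\ln p$ |
| Tapped delay line | at most $e/p$ |

For independent white snapshots, the first limit is optimal over sensor placements and unbiased single-snapshot estimates. The second result also holds for colored fields satisfying A1 and A2.

### B. Suggestions for Future Work

Real-valued data produce additional fourth-moment terms and have not been treated. Bandlimited fields violate A1 or A2 and need a different argument. Finally, Theorem 3 gives almost sure forgetting of the initial condition for $c<c^\star$ and large $p$. For $c>c^\star$, it gives moment instability and growth with high probability over the horizon $t/\mu$. Whether the top Lyapunov exponent also changes sign at $c^\star$ remains open.
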